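# The Order of Stabilized SQP in Hilbert Spaces: Sharp Bounds Beyond Finitely Generated Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uihlein and Wollner established local quadratic convergence of the stabilized SQP method in Hilbert spaces, without a constraint qualification, for finitely generated constraint cones. We determine how far the hypothesis on the cone can be relaxed. We assume that the range of the constraint derivative has finite codimension and that a second-order sufficient condition of Legendre type, without curvature term, holds. The uniform quadratic estimate is valid for all such problems exactly when all planar linear images of the cone are closed. For every non-polyhedral semialgebraic cone in $\mathbb R^n$, we construct a problem and starting points arbitrarily close to its solution for which no sequence of stabilization parameters gives an R-order above $4/3$. The best worst-case order is exactly $4/3$ for the second-order cone, $2^n/(2^n-1)$ for the $n\times n$ semidefinite cone, and $1$ for the nonnegative cone of $L^2(0,1)$.

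## 1. Introduction

Pointwise bounds in optimal control, friction laws and matrix inequalities lead to optimization problems of the form

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}$$

where $f:X\to\mathbb R$ and $G:X\to Y$ are smooth, $X$ and $Y$ are real Hilbert spaces, and $K\subseteq Y$ is a closed convex cone. The classical analysis of sequential quadratic programming (SQP) for (P) needs a constraint qualification. The stabilized SQP method is designed to do without one. It adds a proximal term for the multiplier, with weight $\rho_k>0$, to each subproblem.

The method goes back to Wright [1]. For finite-dimensional nonlinear programs, Hager [2] proved quadratic convergence without a constraint qualification, and Fernández and Solodov [3] reduced his second-order condition to the standard one. Hang and Sarabi [4] recently extended this theory to piecewise linear-quadratic composite problems. In Hilbert spaces, Uihlein and Wollner [5] treat Fredholm constraint derivatives and finitely generated cones. Yamakawa [6] allows general closed convex sets under the strict Robinson condition, and names its removal as a problem for future work. For non-polyhedral cones, the error bounds behind these proofs are known to fail in examples [7, 8]. Such examples leave open what the method can achieve with a better choice of $\rho_k$.

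We answer this with lower bounds that hold for every parameter sequence. Let $\operatorname{ord}(K)$ be the best R-order that some choice of parameters guarantees on all problems with cone $K$ that satisfy Assumption 2.1 (a finite-codimensional range and second-order sufficiency). We prove the following.

| Cone $K$ | $\operatorname{ord}(K)$ |
|---|---|
| all planar linear images closed (e.g. finitely generated cones, or the $\ell^1$-norm cone in $\mathbb R\times\ell^2$) | $2$ |
| semialgebraic in $\mathbb R^n$, not polyhedral | $\le 4/3$ |
| second-order cone of dimension at least 3 | $4/3$ |
| semidefinite $n\times n$ matrices, $n\ge2$ | $2^n/(2^n-1)$ |
| nonnegative functions in $L^2(0,1)$ | $1$ |

The cones in the first row are exactly those for which the quadratic estimate of [5] remains valid. In rows one, three and four, the order is attained by a computable parameter rule. The counterexamples have quadratic data and satisfy every hypothesis of [5] except the one on the cone. On those for rows two to five, the parameter range of [5] gives at best linear convergence. All lower bounds concern the stabilized SQP iteration, not arbitrary algorithms.

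Our upper bounds follow the scheme of Fischer [9] and use energy estimates as in [3, 4]. That growth exponents govern proximal iterations is known from Luque [10]. The geometric input comes from Hoffman [11], Mirkil [12], Klee [13] and Sturm [14]. The main new ingredient is the invariant region in Theorem 5.2, which no choice of the parameter allows the iterates to leave.

### Structure of the paper

Section 2 fixes the assumptions, and Section 3 analyzes a single subproblem. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 combines them into the classification of cones. Section 7 treats four examples.

## 2. Assumptions and notation

We identify Hilbert spaces with their duals. The polar cone of $K$ is $C:=K^\circ$, and $\Pi_C$ is the metric projection onto it. The normal cone is $N_C(\lambda)=K\cap\lambda^\perp$ for $\lambda\in C$ and is empty otherwise. Tangent cones are denoted by $T$, and $P$ is the orthogonal projection onto $K^\perp$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, and $\mathcal L''$ is its Hessian in $x$. The letter $c$ denotes a generic positive constant, and $a\asymp b$ means $c^{-1}b\le a\le cb$.

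**Assumption 2.1.**

- **(B1)** $f$ and $G$ have locally Lipschitz second Fréchet derivatives. The pair $(x_*,\lambda_*)$ satisfies $\nabla_x\mathcal L(x_*,\lambda_*)=0$ and $y_*:=G(x_*)\in N_C(\lambda_*)$.
- **(B2)** The range of $B:=G'(x_*)$ has finite codimension.
- **(B3)** With $Q:=\mathcal L''(x_*,\lambda_*)$, we have $\langle Qh,h\rangle>0$ for all $h\ne0$ such that $Bh\in T_K(y_*)$ and $\langle\lambda_*,Bh\rangle=0$. Moreover, $Q+\nu B^*PB=R+S$ for some $\nu\ge0$ and self-adjoint operators $R$ and $S$, with $R$ coercive and $S$ compact.

**Remark 1.** The last part of (B3) is automatic if $\dim X<\infty$. In [5], $B$ is Fredholm and $Q$ is coercive on $\ker PB$. Then $PB$ has closed range, so $Q+\nu B^*PB$ is coercive for large $\nu$ (cf. [5, Lemma 3.3]), and (B3) holds with $S=0$. We do not assume $y_*=0$.

The set of multipliers is $\Lambda=C\cap(\lambda_*+N_*)$, where $N_*:=\ker B^*\cap y_*^\perp$ has finite dimension. We write

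$$d(\lambda):=\operatorname{dist}(\lambda,\Lambda),\qquad E(x,\lambda):=\|x-x_*\|+d(\lambda).$$

**Definition 2.2.** The cone $K$ has *closed shadows* if its image under every bounded linear map $Y\to\mathbb R^2$ is closed. The cone $C$ has *exponent* $p\ge1$ if, for every finite-dimensional affine subspace $\mathcal A$ and every $\lambda_*\in C\cap\mathcal A$, there is $c$ such that

$$\operatorname{dist}(\lambda,C\cap\mathcal A)^p\le c\operatorname{dist}(\lambda,\mathcal A)\quad\text{for all }\lambda\in C\text{ near }\lambda_*.$$

Whenever an exponent $p$ is given, we put $q:=2p/(2p-1)\in(1,2]$.

## 3. The stabilized SQP subproblem

Given $(x,\lambda)$ and $\rho>0$, the subproblem is

$$\min_{\xi\in X}\max_{\mu\in C}\ \langle\nabla f(x),\xi-x\rangle+\tfrac12\langle\mathcal L''(x,\lambda)(\xi-x),\xi-x\rangle+\langle\mu,G(x)+G'(x)(\xi-x)\rangle-\tfrac\rho2\|\mu-\lambda\|^2. \tag{1}$$

A *step* is a solution $(x_+,\lambda_+)$ of its optimality system

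$$\nabla_x\mathcal L(x,\lambda_+)+\mathcal L''(x,\lambda)(x_+-x)=0, \tag{2}$$

$$y_+:=G(x)+G'(x)(x_+-x)-\rho(\lambda_+-\lambda)\in N_C(\lambda_+). \tag{3}$$

A *run* is a sequence $(x_k,\lambda_k)$ of successive steps with parameters $\rho_k>0$. We write $E_k:=E(x_k,\lambda_k)$.

**Definition 3.1.** The cone $K$ *admits the order* $\gamma>1$ if the following holds for every problem with cone $K$ that satisfies (B1)–(B3). From each $(x_0,\lambda_0)\in X\times C$ close enough to $(x_*,\lambda_*)$, there is a run with $E_k=O(\theta^{\gamma^k})$ for some $\theta\in(0,1)$. We let $\operatorname{ord}(K)$ be the supremum of the admitted orders, or $1$ if there are none.

Here the parameters may be chosen with full knowledge of the solution. We always have $\operatorname{ord}(K)\le2$. To see this, take $G(y,\xi)=y$ on $Y\times\mathbb R$ and $f=\frac12\|y\|^2+\frac12\xi^2+\frac13\xi^3$. Every run then satisfies $\xi_{k+1}=\xi_k^2/(1+2\xi_k)$.

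**Lemma 3.2.** *Assume (B1)–(B3). There is $\alpha>0$ such that*

$$\langle\mathcal L''(x,\lambda)h,h\rangle-\langle\bar\lambda,y\rangle+\alpha^{-1}\|y_*+G'(x)h-y\|^2\ge\alpha\|h\|^2$$

*whenever $y\in K$, $\bar\lambda\in\Lambda$, and $\|h\|$, $\|x-x_*\|$, $\|\lambda-\lambda_*\|$, $\|\bar\lambda-\lambda_*\|$ are at most $\alpha$.*

*Proof.* Suppose the claim fails for each $\alpha=1/n$, with data indexed by $n$. Then $s_n:=\|h_n\|>0$. Put $u_n=h_n/s_n$ and $z_n=(y_n-y_*)/s_n\in T_K(y_*)$. Division by $s_n^2$ gives

$$\langle\mathcal L''(x_n,\lambda_n)u_n,u_n\rangle+s_n^{-1}|\langle\bar\lambda_n,z_n\rangle|+n\|G'(x_n)u_n-z_n\|^2<1/n.$$

Hence $Bu_n-z_n\to0$, $\langle\lambda_*,z_n\rangle\to0$ and $\limsup\langle Qu_n,u_n\rangle\le0$. Since $Pz_n=0$, also $PBu_n\to0$.

Pass to a subsequence with $u_n\rightharpoonup u$. Then $Bu\in T_K(y_*)$, $\langle\lambda_*,Bu\rangle=0$ and

$$\limsup\langle Ru_n,u_n\rangle+\langle Su,u\rangle\le0.$$

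Weak lower semicontinuity gives $\langle Qu,u\rangle\le0$, so $u=0$ by (B3). The last display now contradicts the coercivity of $R$. ∎

We call a step *local* if $\|x_+-x_*\|\le\alpha$.

**Lemma 3.3.** *Assume (B1)–(B3). There is $\delta>0$ with the following property. If $\|x-x_*\|+\|\lambda-\lambda_*\|\le\delta$, $0<\rho\le\delta$ and $\|x-x_*\|^2\le\rho$, then a local step exists. Every local step satisfies*

$$\|x_+-x_*\|\le c\sqrt\rho\,D,\qquad\|\lambda_+-\lambda\|\le cD,\qquad D:=d(\lambda)+\|x-x_*\|^2/\rho. \tag{4}$$

*If $S=0$ in (B3), the step is unique.*

*Proof.* Put $e=x-x_*$, $H=\mathcal L''(x,\lambda)$, $A=G'(x)$ and $g=G(x)-y_*-Ae$. Then $\|g\|\le c\|e\|^2$, and the linearized constraint at $x_*+h$ has the value $\ell(h):=y_*+Ah+g$. We take $\delta\le\alpha/4$.

**Part 1: Existence.** Let $m(h)=\langle\nabla f(x),h-e\rangle+\frac12\langle H(h-e),h-e\rangle$. The inner maximum in (1) at $\xi=x_*+h$ is

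$$\begin{aligned}\Phi(h)&=m(h)+\tfrac1{2\rho}\operatorname{dist}(\ell(h)+\rho\lambda,K)^2-\tfrac\rho2\|\lambda\|^2\\&=m(h)+\min_{y\in K}\Big\{\langle\lambda,\ell(h)-y\rangle+\tfrac1{2\rho}\|\ell(h)-y\|^2\Big\}.\end{aligned}$$

The steps correspond to the stationary points of $\Phi$, with $\lambda_+=\Pi_C(\lambda+\ell(h)/\rho)$.

We have $\operatorname{dist}(z,K)^2=\|Pz\|^2+\operatorname{dist}(z-Pz,K)^2$, and $H+\rho^{-1}A^*PA-S$ is coercive for small $\delta$. So $\Phi(h)-\frac12\langle Sh,h\rangle$ is strongly convex. This gives uniqueness if $S=0$. In general it shows that $\Phi$ attains its minimum over $\|h\|\le\alpha$.

Let $o(1)$ denote terms that tend to zero uniformly as $\delta\to0$. The choice $y=y_*$ gives $\Phi(0)\le o(1)$. For $\|h\|=\alpha$, we use $\nabla f(x_*)=-B^*\lambda_*$ and

$$\langle\lambda-\lambda_*,\ell-y\rangle\ge-\tfrac1{4\rho}\|\ell-y\|^2-\rho\delta^2.$$

Together with Lemma 3.2 for $\bar\lambda=\lambda_*$, this yields

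$$\Phi(h)\ge\inf_{y\in K}\Big\{\tfrac12\langle Hh,h\rangle-\langle\lambda_*,y\rangle+\tfrac1{4\rho}\|\ell(h)-y\|^2\Big\}-o(1)\ge\tfrac12\alpha^3-o(1).$$

The minimizer therefore lies in the open ball and gives a local step.

**Part 2: The estimate.** Put $e_+=x_+-x_*$, $\Delta=\lambda_+-\lambda$, $\hat\lambda=\Pi_\Lambda\lambda$ and $d=d(\lambda)$. By Taylor expansion, (2) and (3) read

$$He_++A^*(\lambda_+-\hat\lambda)=\zeta,\qquad y_*+Ae_+-y_+=\rho\Delta-g,$$

with $\|\zeta\|\le c\|e\|(\|e\|+d)$. Complementarity gives $\langle y_+-y_*,\lambda_+-\hat\lambda\rangle\ge-\langle\hat\lambda,y_+\rangle$. We test the first equation with $e_+$ and apply Lemma 3.2 to obtain

$$\alpha\|e_+\|^2+\rho\|\Delta\|^2\le\|\zeta\|\|e_+\|+\|g\|(\|\Delta\|+d)+\rho\|\Delta\|d+\tfrac2\alpha\big(\rho^2\|\Delta\|^2+\|g\|^2\big).$$

Since $\|e\|^2\le\rho\le\alpha/4$, Young's inequality gives $\|e_+\|^2+\rho\|\Delta\|^2\le c\rho D^2$. ∎

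## 4. Local convergence

Let $C$ have exponent $p$. We use the computable residual

$$r(x,\lambda):=a^{2/q}+b,\qquad a:=\|\nabla_x\mathcal L(x,\lambda)\|,\qquad b:=\|\lambda-\Pi_C(\lambda+G(x))\|.$$

**Proposition 4.1.** *Assume (B1)–(B3), and let $C$ have exponent $p$. Near $(x_*,\lambda_*)$,*

$$\|x-x_*\|^2+d(\lambda)^{2p}\le c\,r(x,\lambda)^q.$$

*Proof.* Put $e=x-x_*$, $\mu=\Pi_C(\lambda+G(x))$, $\hat\mu=\Pi_\Lambda\mu$ and $y=G(x)+\lambda-\mu\in N_C(\mu)$. Let $H=\mathcal L''(x_*,\mu)$ and $z=y_*+Be-y$. Taylor expansion gives

$$\|He+B^*(\mu-\hat\mu)\|\le a+cb+c\|e\|^2,\qquad\|z\|\le b+c\|e\|^2. \tag{5}$$

By complementarity,

$$\langle Be,\mu-\hat\mu\rangle=-\langle\hat\mu,y\rangle+|\langle\mu,y_*\rangle|+\langle z,\mu-\hat\mu\rangle.$$

Lemma 3.2 at $(x_*,\mu)$ therefore yields

$$\alpha\|e\|^2+|\langle\mu,y_*\rangle|\le(a+cb+c\|e\|^2)\|e\|+\|z\|d(\mu)+\alpha^{-1}\|z\|^2.$$

After absorbing higher-order terms,

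$$\|e\|^2+|\langle\mu,y_*\rangle|\le c\big(a^2+b^2+b\,d(\mu)\big).$$

The operator $\mu\mapsto(B^*\mu,\langle\mu,y_*\rangle)$ has kernel $N_*$, and its range is closed by (B2). Using the exponent of $C$ and (5), we get

$$d(\mu)^{2p}\le c\big(\|B^*(\mu-\hat\mu)\|^2+|\langle\mu,y_*\rangle|^2\big)\le c\big(a^2+b^2+b\,d(\mu)\big).$$

Young's inequality with the conjugate exponents $q$ and $2p$ gives $\|e\|^2+d(\mu)^{2p}\le c(a^2+b^q)$. Finally, $d(\lambda)\le d(\mu)+b$. ∎

**Theorem 4.2.** *Assume (B1)–(B3), and let $C$ have exponent $p$. In each of the following cases, local steps exist from all starting points close enough to $(x_*,\lambda_*)$, and every run of local steps converges to a point of $\{x_*\}\times\Lambda$.*

- **(T1)** *Let $\rho_k=r(x_k,\lambda_k)$, stopping if this vanishes. Then $\rho_{k+1}\le c\rho_k^q$ and $E_k\le c\rho_k^{q-1}$. In particular, $\operatorname{ord}(K)\ge q$.*
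- **(T2)** *Let $p=1$ and $\sigma_0>0$, and let $\sigma_1>0$ be small enough. For all $\rho_k>0$ with $\sigma_0\|x_k-x_*\|\le\rho_k\le\sigma_1$, we have*
$$E_{k+1}\le c\big(E_k^2+\rho_kd(\lambda_k)\big). \tag{6}$$

Estimate (6) is that of [5, Theorem 4.1].

*Proof.* Consider one local step, and let $a_+$ and $b_+$ be the residuals at the new point. We have $\lambda_+=\Pi_C(\lambda_++y_+)$, so $b_+\le\|G(x_+)-y_+\|$. Taylor expansion in (2) and (3) gives

$$\begin{aligned}a_+&\le c\|x_+-x\|\big(\|x_+-x\|+\|\lambda_+-\lambda\|\big),\\ b_+&\le c\|x_+-x\|^2+\rho\|\lambda_+-\lambda\|.\end{aligned} \tag{7}$$

**Part 1: The rule (T1).** Proposition 4.1 gives $\|x-x_*\|\le c\rho^{q/2}$ and $d(\lambda)\le c\rho^{q-1}$. So Lemma 3.3 applies with $D\le c\rho^{q-1}$. Hence $\|x_+-x\|\le c\rho^{q/2}$ and $\|\lambda_+-\lambda\|\le c\rho^{q-1}$.

By (7), $a_+\le c\rho^{3q/2-1}$ and $b_+\le c\rho^q$. Since $3-2/q\ge q$ for $q\in[1,2]$, we obtain $r(x_+,\lambda_+)\le c\rho^q$.

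**Part 2: The range (T2).** Here $D\le cE(x,\lambda)$ and $\rho D=\rho d(\lambda)+\|x-x_*\|^2$. By (4) and (7), $a_++b_+\le c(E(x,\lambda)^2+\rho d(\lambda))$. Proposition 4.1 with $p=1$ gives (6).

**Part 3: Containment.** In a small neighborhood, each step at least halves $\rho_k$ in case (T1), and $E_k$ in case (T2). The step lengths are bounded by $c\rho_k^{q-1}$ and $cE_k$, respectively. Their sum is arbitrarily small if the starting point is close enough. By induction, the run stays in the neighborhood and converges. ∎

## 5. Lower bounds

Fix $\lambda_*\in C$, a finite-dimensional subspace $N\subseteq Y$ and a unit vector $v\in N$. We decompose every $\lambda\in Y$ as

$$\lambda=\lambda_*+w+u+tv,\qquad w\in N^\perp,\quad u\in N\cap v^\perp,\quad t\in\mathbb R.$$

The components of $\lambda_+,\lambda',\lambda_k$ are marked in the same way. All counterexamples are instances of the model problem

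$$X=N^\perp,\qquad G(x)=x-\tfrac12\|x\|^2v,\qquad f(x)=\tfrac12\|x\|^2-\langle\lambda_*,G(x)\rangle. \tag{M}$$

Its unique minimizer is $x_*=0$, because $f(x)\ge\frac12\|x\|^2$ on the feasible set. We have $G(0)=0$, the derivative $G'(0)$ is the Fredholm inclusion $N^\perp\to Y$, and

$$\mathcal L(x,\lambda)=\tfrac{1-t}2\|x\|^2+\langle w,x\rangle.$$

Thus $Q=I$, (B1)–(B3) hold, and $\Lambda=C\cap(\lambda_*+N)$.

With $s:=t_+-t$ and $\eta:=\frac12\|x\|^2-\langle x,x_+\rangle$, equations (2) and (3) become

$$(1-t)x_+=-w_++sx, \tag{8}$$

$$\langle x_+,w'-w_+\rangle+\eta(t'-t_+)+\rho\langle\lambda-\lambda_+,\lambda'-\lambda_+\rangle\le0\quad\text{for all }\lambda'\in C, \tag{9}$$

together with $\lambda_+\in C$. For $t<1$, we eliminate $x_+$ and find that $\lambda_+$ is the minimizer over $C$ of the strongly convex function

$$\Psi(\lambda')=\frac{\|w'-s'x\|^2}{2(1-t)}-\frac{s'}2\|x\|^2+\frac\rho2\|\lambda'-\lambda\|^2,\qquad s':=t'-t.$$

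In particular, the step exists and is unique.

**Definition 5.1.** The triple $(\lambda_*,N,v)$ is a *contact of order* $p\ge2$ if, for some $M\ge1$:

- **(V1)** Every $\lambda\in C$ with $\|w\|\le1/M$ satisfies $t\le M\|w\|^{1/p}$ and $\|u\|\le M\|w\|^{2/p}$.
- **(V2)** For every $t\in(0,1/M]$, there is $\lambda^t\in C$ with $v$-component $t$ and $\|w^t\|\le Mt^p$.

At such a contact, a multiplier error $t$ comes with a primal error of size $t^p$. The linearization error, of size $t^{2p}$, pushes the next multiplier in direction $v$. This suggests the balance $t_+^{2p-1}\approx t^{2p}$. The next theorem shows that no parameter does better.

**Theorem 5.2.** *Let $(\lambda_*,N,v)$ be a contact of order $p\ge2$. For small $\delta>0$, define*

$$\mathcal S:=\big\{(x,\lambda)\in X\times C:\ t>0,\ \ \|\lambda-\lambda_*\|\le\delta,\ \ \|w\|\le4Mt^p,\ \ \tfrac12\|w\|\le\|x\|\le2\|w\|\big\}.$$

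*This set contains points arbitrarily close to $(0,\lambda_*)$. There are $\kappa,c>0$ such that every run for (M) that starts in $\mathcal S$, with arbitrary parameters $\rho_k>0$, stays in $\mathcal S$ and satisfies*

- **(L1)** *$t_{k+1}\ge\kappa t_k^q$ and $\|x_k\|\asymp t_k^p$,*
- **(L2)** *$|t_{k+1}-t_k|\le c\,t_k^p\rho_k^{-1/2}$.*

*Consequently, $\|x_k-x_*\|\ge\theta^{q^k}$ for all $k$ and some $\theta>0$, and $\operatorname{ord}(K)\le q$.*

*Proof.* The points $(-w^t,\lambda^t)$ lie in $\mathcal S$ for small $t$ and tend to $(0,\lambda_*)$.

Fix $(x,\lambda)\in\mathcal S$ and $\rho>0$. By (V1),

$$\|x\|\asymp\|w\|\asymp t^p,\qquad\|w+u\|\le ct^2.$$

Note that $t\le\delta\le\frac12$ and $1<q\le\frac43$. All constants, and all terms $o(\cdot)$ as $t\to0$, are uniform in $\rho$.

**Part 1: A priori bounds.** The set $\mathcal D=\{\lambda'\in C:\Psi(\lambda')\le\Psi(\lambda)\}$ is convex and contains $\lambda$ and $\lambda_+$. Since $\Psi(\lambda)\le4\|x\|^2$, its points satisfy $s'\ge-8$.

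If $\lambda'\in\mathcal D$ and $s'\le1$, then $\|w'-s'x\|\le3\|x\|$, so $\|w'\|\le11\|x\|$. By (V1), $t'\le ct$, and therefore $s'<1$. Convexity now shows that $s'<1$ on all of $\mathcal D$. Hence

$$\|w_+\|\le ct^p,\qquad t_+\le ct,\qquad\|w_++u_+\|\le ct^2,\qquad\rho s^2\le9\|x\|^2. \tag{10}$$

The last inequality is (L2).

**Part 2: The lower bound on $t_+$.** Let $\tau=\kappa t^q$, with $\kappa\in(0,1]$ to be chosen. Suppose that $t_+\le\tau$. Then

$$\Psi(\lambda_+)\ge\tfrac12(t-\tau)\|x\|^2+\tfrac\rho2(t-\tau)^2.$$

For small $t$ we have $3\tau\le t$, and (V1) and (V2) give

$$\Psi(\lambda^{2\tau})\le c\big(\tau^{2p}+t^2\|x\|^2\big)+\tfrac12(t-2\tau)\|x\|^2+\tfrac\rho2\big((t-2\tau)^2+ct^4\big).$$

Since $\Psi(\lambda_+)\le\Psi(\lambda^{2\tau})$ and $(t-\tau)^2-(t-2\tau)^2\ge t\tau$, it follows that

$$\tau\|x\|^2+\rho(t\tau-ct^4)\le c\big(\tau^{2p}+t^2\|x\|^2\big).$$

We have $t^4=o(t\tau)$ and $t^2=o(\tau)$. Thus

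$$\|x\|^2\le c\tau^{2p-1}=c\kappa^{2p-1}t^{2p},$$

with $c$ independent of $\kappa$. This contradicts $\|x\|\asymp t^p$ if we first fix $\kappa$ small and then choose $\delta$ small. Hence $t_+>\kappa t^q$.

**Part 3: The primal iterate.** Part 2 and (10) give $|s|\le ct$, and (V1) gives $\|w_+\|\ge c^{-1}t^{pq}$. Since $pq<p+1$,

$$|s|\,\|x\|\le ct^{p+1}=o(\|w_+\|).$$

By (8),

$$\|x_++w_+\|=o(\|w_+\|). \tag{11}$$

In particular, $\frac12\|w_+\|\le\|x_+\|\le2\|w_+\|$ and $|\eta|\le ct^{2p}$.

**Part 4: The multiplier stays close to $\lambda_*$.** If $t_+<t/2$, then (10) gives

$$\|\lambda_+-\lambda_*\|\le t/2+ct^2<t\le\delta.$$

If $t_+\ge t/2$, then $\|w_+\|\ge c^{-1}t^p$. We take $\lambda'=\lambda_*$ in (9) and use (11) to get

$$\rho\langle\lambda-\lambda_+,\lambda_+-\lambda_*\rangle\ge\tfrac12\|w_+\|^2-ct^{2p+1}>0.$$

Therefore $\|\lambda_+-\lambda_*\|<\|\lambda-\lambda_*\|\le\delta$.

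**Part 5: The bound $\|w_+\|\le4Mt_+^p$.** Suppose that it fails, and take $\lambda'=\lambda^{t_+}$ in (9). Then $t'=t_+$ and $\|w'\|\le\|w_+\|/4$. By (V1), $\|\lambda'-\lambda_+\|\le c\|w_+\|^{2/p}$. With (11), we obtain

$$\tfrac12\|w_+\|^2\le c\rho\|\lambda_+-\lambda\|\,\|w_+\|^{2/p}.$$

Since $q(2p-2)=2p-q$, Part 3 gives

$$\rho\|\lambda_+-\lambda\|\ge c^{-1}\|w_+\|^{2-2/p}\ge c^{-1}t^{2p-q}.$$

We insert this and $\|\lambda_+-\lambda\|\ge|s|$ into $\Psi(\lambda_+)\le\Psi(\lambda)$, and find

$$\|w\|^2-\|w_+\|^2\ge\tfrac12\rho\|\lambda_+-\lambda\|^2-c|s|t^{2p}\ge|s|\big(c^{-1}t^{2p-q}-ct^{2p}\big).$$

On the other hand, $\|w\|\le4Mt^p$ and $\|w_+\|>4Mt_+^p$ imply

$$\|w\|^2-\|w_+\|^2<16M^2\big(t^{2p}-t_+^{2p}\big)\le32pM^2|s|\,t^{2p-1}.$$

As $q>1$, these two inequalities are incompatible for small $t$.

Parts 2–5 show that $(x_+,\lambda_+)\in\mathcal S$, and (L1) and (L2) follow by induction. With $\kappa_1=\kappa^{1/(q-1)}$, (L1) gives $\kappa_1t_k\ge(\kappa_1t_0)^{q^k}$. This proves the last assertion. ∎

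**Remark 2.** The parameter choices of [5] are much slower on these runs.

- If $\rho_k\ge\sigma_0\|x_k-x_*\|$ with $\sigma_0$ large, then (L2) gives $t_{k+1}\ge t_k/2$. Convergence is at best linear.
- Suppose $\rho_k\ge\sigma_0E_k$, as for the choice that gives quadratic convergence in [5]. By (V1), all multipliers have $t\le0$, so $E_k\ge t_k$. Then (L2) gives $t_{k+1}\ge t_k-ct_k^{3/2}$. Together with (L1), this implies $t_k^{-1/2}\le c(1+k)$, and so $\|x_k-x_*\|\ge c^{-1}(1+k)^{-2p}$.

Tangent lines provide the simplest contacts.

**Lemma 5.3.** *Let $N=\mathbb Rv$ and $\omega(t):=\operatorname{dist}(\lambda_*+tv,C)$, and suppose that $\omega(t)=o(t)$ as $t\searrow0$. For small $t>0$, there is $\lambda^t=\lambda_*+tv+w^t\in C$ with $w^t\perp v$ and $\|w^t\|\le\omega(2t)$. If $\omega(t)\asymp t^p$ for small $t>0$ and some $p\ge2$, then $(\lambda_*,N,v)$ is a contact of order $p$.*

*Proof.* The point $\Pi_C(\lambda_*+2tv)$ has components $t'\ge2t-\omega(2t)\ge t$ and $\|w'\|\le\omega(2t)$. Shrinking it towards $\lambda_*$ gives $\lambda^t$, and hence (V2).

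Every $\lambda\in C$ has $u=0$ and $\|w\|\ge\omega(t)$. Since $\omega$ is nondecreasing on $[0,\infty)$, (V1) follows for large $M$. ∎

## 6. The classification of cones

We use Mirkil's theorem [12]: a closed convex cone in a finite-dimensional space is polyhedral if all its two-dimensional projections are closed.

**Lemma 6.1.**

1. *If $K$ has closed shadows, then every finite-dimensional orthogonal projection of $K$ is finitely generated, and $C$ has exponent $1$.*
2. *Otherwise, there are $\lambda_*\in C$ and a unit vector $v$ such that $\omega(t)=\operatorname{dist}(\lambda_*+tv,C)$ is positive for all $t>0$ and is $o(t)$ as $t\searrow0$.*

*Proof.* **Part 1.** Let $D$ be the projection of $K$ onto a finite-dimensional subspace $Z$. The planar images of $D$ are closed, so they coincide with those of $\overline D$. By Mirkil's theorem, $\overline D$ is polyhedral.

Write a face of $\overline D$ as $F=\overline D\cap a^\perp$ with $a\in D^\circ$. If $D\cap F$ were not dense in $F$, some $b$ would be nonpositive on $D\cap F$ and positive at a point of $F$. The image of $D$ under $z\mapsto(\langle a,z\rangle,\langle b,z\rangle)$ would then not be closed. So the convex set $D\cap F$ is dense in $F$ and contains its relative interior. These relative interiors cover $\overline D$, and therefore $D=\overline D$.

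Now let $\mathcal A$ be as in Definition 2.2 and take $Z=\operatorname{span}\mathcal A$. Choose $y_1,\dots,y_m\in K$ whose projections generate $D$. Then

$$C\cap\mathcal A=\{\mu\in\mathcal A:\langle\mu,y_i\rangle\le0\text{ for all }i\}.$$

For $\lambda\in C$ and $\mu=\Pi_{\mathcal A}\lambda$, we have $\langle\mu,y_i\rangle\le c\|\mu-\lambda\|$. Hoffman's bound for finite systems of linear inequalities [11] gives $\operatorname{dist}(\mu,C\cap\mathcal A)\le c\|\mu-\lambda\|$. Thus $C$ has exponent $1$.

**Part 2.** There is a plane $Z$ onto which $K$ has a non-closed projection $D$. Take a unit vector $v\in\overline D\setminus D$. It lies on the boundary of $\overline D$, so some nonzero $\lambda_*\in Z$ is nonpositive on $D$ and orthogonal to $v$. In particular, $\lambda_*\in C$.

Each $y\in N_C(\lambda_*)$ projects into $D\cap\mathbb Rv$, and hence $\langle y,v\rangle\le0$. Thus $v\in T_C(\lambda_*)$, that is, $\omega(t)=o(t)$. If $\lambda_*+tv\in C$, this vector is nonpositive on $\overline D$, so $t=\langle\lambda_*+tv,v\rangle\le0$. ∎

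**Theorem 6.2.** *For a closed convex cone $K$, the following are equivalent.*

- **(a)** *$K$ has closed shadows.*
- **(b)** *The conclusion of (T2) holds for every problem with cone $K$ that satisfies (B1)–(B3).*
- **(c)** *For every such problem, there is $\beta$ such that from each $(x,\lambda)\in X\times C$ near $(x_*,\lambda_*)$, some $\rho>0$ gives a step with $E(x_+,\lambda_+)\le\beta E(x,\lambda)^2$.*

*If they hold, then $\operatorname{ord}(K)=2$. If they fail, then (c) fails for an instance of (M) with $\dim N=1$.*

*Proof.* By Lemma 6.1 and Theorem 4.2, (a) implies (b) and $\operatorname{ord}(K)=2$. To deduce (c) from (b), take $\rho=E(x,\lambda)$; the case $E=0$ is trivial.

Suppose (a) fails. Take $\lambda_*$ and $v$ from Lemma 6.1 and consider (M) with $N=\mathbb Rv$. All multipliers have $w=0$ and $t\le0$. Start from $\lambda=\lambda^t$ of Lemma 5.3, for which $0<\|w\|=o(t)$, and from $x=tw/\|w\|$. Then $E(x,\lambda)\le3t$ for small $t$.

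If (c) held, some step would satisfy $\|x_+\|,\|w_+\|,t_+\le9\beta t^2$. Then (9) with $\lambda'=\lambda$ would give

$$0\ge\langle x_+,w-w_+\rangle+\eta(t-t_+)\ge\tfrac12t^3-o(t^3),$$

whatever the value of $\rho$. This is impossible for small $t$. ∎

Statement (c) concerns a uniform one-step estimate. For semialgebraic cones, its failure comes with a definite loss of order along entire runs.

**Theorem 6.3.** *Let $K\subseteq\mathbb R^n$ be a semialgebraic closed convex cone. If $K$ is polyhedral, then $\operatorname{ord}(K)=2$. Otherwise $\operatorname{ord}(K)\le4/3$, and Theorem 5.2 applies with $p=2$ and $\dim N=1$.*

*Proof.* Polyhedral cones have closed shadows. If $K$ is not polyhedral, Lemma 6.1 provides $\lambda_0\in C$ and $v_0\in\operatorname{span}C$ such that $\operatorname{dist}(\lambda_0+tv_0,C)$ is positive for $t>0$ and is $o(t)$.

Fix $m$ in the relative interior of $C$. For $z\in\operatorname{span}C$, set

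$$\varphi(z):=\min\{s\ge0:z+sm\in C\}.$$

This function is convex and semialgebraic. It satisfies $\varphi(z)\asymp\operatorname{dist}(z,C)$, and $\varphi(z+sm)=\max\{\varphi(z)-s,0\}$ for $s\ge0$.

The function $\psi(t):=\varphi(\lambda_0+tv_0)$ is semialgebraic, so it is $C^2$ on some interval $(0,t_0)$ [15]. It is positive and $o(t)$, so it is not affine there. Choose $t_1\in(0,t_0)$ with $\psi''(t_1)>0$, and note that $\psi'(t_1)>0$. Put

$$\lambda_*:=\lambda_0+t_1v_0+\psi(t_1)m\in C,\qquad\tilde v:=v_0+\psi'(t_1)m.$$

For small $t>0$,

$$\varphi(\lambda_*+t\tilde v)=\psi(t_1+t)-\psi(t_1)-t\psi'(t_1)\asymp t^2.$$

Lemma 5.3 with $v=\tilde v/\|\tilde v\|$ gives a contact of order $2$. ∎

## 7. Examples

The first example shows that the class in Theorem 6.2 goes beyond polyhedral cones. The argument is Klee's proof that $c_0$ is polyhedral [13], in dual form.

**Proposition 7.1.** *The cone $K=\{(s,z)\in\mathbb R\times\ell^2:\|z\|_{\ell^1}\le s\}$, which has infinitely many extreme rays, has closed shadows. Hence $\operatorname{ord}(K)=2$.*

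*Proof.* The cone is the closure of the cone $K_0$ generated by the vectors $(1,\pm e_j)$. Let $L:\mathbb R\times\ell^2\to\mathbb R^2$ be bounded and linear, and put $a_j=L(0,e_j)$.

For large $m$, the polygon $\operatorname{conv}\{\pm a_j:j\le m\}$ is a neighborhood of $0$ in the span of all $a_j$. Since $a_j\to0$, it contains every $\pm a_j$ after a further increase of $m$. Thus $LK_0$ is finitely generated. It is therefore closed and equal to $LK$. ∎

In the remaining examples, $K=-C$. The first of them shows that the constant in Theorem 6.3 is optimal.

**Proposition 7.2.** *Let $C=\{(s,z)\in\mathbb R\times Z:\|z\|\le s\}$, where $Z$ is a Hilbert space of dimension at least $2$. Then $\operatorname{ord}(K)=4/3$.*

*Proof.* Take orthonormal $e_1,e_2\in Z$, $\lambda_*=(1,e_1)$ and $v=(0,e_2)$. Then $\omega(t)=(\sqrt{1+t^2}-1)/\sqrt2$, so Lemma 5.3 and Theorem 5.2 give $\operatorname{ord}(K)\le4/3$.

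By (T1), it remains to verify the well-known fact that $C$ has exponent $2$. Let $\mathcal A$ be as in Definition 2.2. If $\mathcal A$ meets the interior of $C$, moving $\Pi_{\mathcal A}\lambda$ towards a fixed interior point in $\mathcal A$ gives the bound even with exponent $1$.

Otherwise, separation yields $y=(-1,a)$ with $\|a\|\le1$ and $\mathcal A\subseteq y^\perp$. The face $F=C\cap y^\perp$ is $\{0\}$ or a ray. For $\lambda=(s,z)\in C$, we have

$$|\langle y,\lambda\rangle|\ge(1-\|a\|)s,\qquad\|z-sa\|^2\le2s|\langle y,\lambda\rangle|.$$

Use the first inequality if $\|a\|<1$ and the second if $\|a\|=1$. On bounded subsets of $C$, this gives $\operatorname{dist}(\lambda,F)^2\le c\operatorname{dist}(\lambda,\mathcal A)$. Hoffman's bound for the polyhedra $F$ and $\mathcal A$ completes the proof. ∎

**Proposition 7.3.** *Let $C$ be the cone of positive semidefinite $n\times n$ matrices, $n\ge2$, with the trace inner product. Then $\operatorname{ord}(K)=2^n/(2^n-1)$.*

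*Proof.* Put $m=n-1$ and $p=2^m$. Sturm [14, Section 3] proved that, for every affine subspace $\mathcal A$ meeting $C$, one has $\operatorname{dist}(\lambda,C\cap\mathcal A)\le c\operatorname{dist}(\lambda,\mathcal A)^{1/p}$ on bounded subsets of $C$. So (T1) gives $\operatorname{ord}(K)\ge q=2^n/(2^n-1)$.

For the converse, we turn Sturm's worst-case example into a contact. Index the matrix units $U_{ij}$ by $0,\dots,m$, and set

$$\lambda_*=U_{00},\qquad v=\tfrac1{\sqrt2}(U_{0m}+U_{m0}),\qquad V_j=U_{0j}+U_{j0}+U_{j+1,j+1}\quad(1\le j<m).$$

Let $N$ be spanned by the orthogonal matrices $v,V_1,\dots,V_{m-1}$.

Let $\lambda\in C$, with $u=\sum_ju_jV_j$ and $\varepsilon=\|w\|\le1$. Then $\lambda_{00}\le2$, $\lambda_{11}\le\varepsilon$ and $\lambda_{0j}^2\le2\lambda_{jj}$. For $j<m$, both $\lambda_{0j}$ and $\lambda_{j+1,j+1}$ differ from $u_j$ by at most $\varepsilon$. Induction gives $|\lambda_{0j}|\le c\varepsilon^{2^{-j}}$ for $1\le j\le m$. Hence $\|u\|\le c\varepsilon^{2/p}$ and $|t|=\sqrt2|\lambda_{0m}|\le c\varepsilon^{1/p}$. This is (V1).

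For (V2), let $a_m=t/\sqrt2$ and $a_{j-1}=ma_j^2$ for $j=m,\dots,1$. Define

$$\lambda^t=U_{00}+tv+\sum_{1\le j<m}a_jV_j+a_0U_{11}.$$

Its lower right block is $\operatorname{diag}(a_0,\dots,a_{m-1})$, and the Schur complement is $1-\sum_{j=1}^ma_j^2/a_{j-1}=0$. So $\lambda^t\in C$, and $\|w^t\|=a_0\asymp t^p$. Theorem 5.2 gives $\operatorname{ord}(K)\le q$. ∎

For pointwise inequality constraints, no order above $1$ can be guaranteed, even when the constraint derivative has corank one.

**Proposition 7.4.** *Let $C=\{\lambda\in L^2(0,1):\lambda\ge0\}$. For every $\gamma\in(0,\frac12]$, there is an instance of (M) with $\dim N=1$ on which, from starting points arbitrarily close to the solution, no run has R-order above $(1+2\gamma)/(1+\gamma)$. Hence $\operatorname{ord}(K)=1$.*

*Proof.* Take $\lambda_*(\xi)=\xi^\gamma$ and $v\equiv-1$. For $0<t\le1$,

$$\omega(t)^2=\int_0^{t^{1/\gamma}}(t-\xi^\gamma)^2\,d\xi\asymp t^{2+1/\gamma}.$$

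Lemma 5.3 gives a contact of order $p=1+1/(2\gamma)\ge2$, for which $q=(1+2\gamma)/(1+\gamma)$. Apply Theorem 5.2 and let $\gamma\to0$. ∎
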